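\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}

\title{\LARGE \bf A Short Proof of the Multi-task Error Bound for
Least-Squares Policy Iteration Through a Single Envelope Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learner with few samples from its own task can be trained on a
similar task instead. Cai, Lim and Wynter bounded the resulting loss for
least-squares policy iteration. We give a short proof of their theorem. All
transition kernels of the training task are dominated by one sublinear operator,
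after which the error propagation reduces to one inequality used twice. The only
imported result is the estimate for evaluating a single fixed policy, which
defines the statistical term of the bound. The proof removes one of the two
similarity hypotheses, improves every term, and gives the best possible
coefficient for the distance between the tasks.
\end{abstract}

\section{Introduction}

Borrowed samples come at a price in reinforcement learning. A policy trained on
a Markov decision process (MDP) $\M$ and deployed on a target task $\M_t$
suffers both from imperfect learning and from the difference between the two
tasks. Cai, Lim and Wynter \cite[Theorem 1]{cai} quantified both effects for
least-squares policy iteration (LSPI). Their theorem is the basis of their
multi-task approach to resource allocation.

Their proof starts from a pointwise bound taken from the proof of Lemma 12 in
\cite{antos}, which is written in terms of Bellman residuals and differences of
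resolvents. Four one-sided estimates then compare the values in the two tasks.
All terms are rescaled into one convex combination of stochastic operators, so
that Jensen's inequality applies. Finally, the residuals are related to the
sampling error by following the proof of Theorem 8 in \cite{lgm}.

Most of this work consists of keeping track of products of different transition
kernels. In the supremum norm the issue does not arise, since every discounted
kernel can be replaced by the number $\gamma$. We observe that in a weighted
$l_2$ norm every discounted kernel can be replaced by one and the same operator,
$Sf=\gamma\max_a P^af$. The powers of $S$ are exactly what concentrability
controls, so the elementary supremum-norm argument can be run pointwise with $S$
in the place of $\gamma$.

This note makes three contributions: (1) we prove the theorem of \cite{cai},
including its explicit constants, without Bellman residuals, rescaled operators,
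an optimal policy of $\M$, or any cited propagation result; (2) we show that its
hypothesis on the iterates of the algorithm is unnecessary; and (3) we lower the
coefficient of the task distance from $6\sqrt2/(1-\gamma)^2$ to $2/(1-\gamma)$,
which is optimal.

\section{Related work}

The model for our argument is the supremum-norm analysis of approximate policy
iteration by Bertsekas and Tsitsiklis \cite[Proposition 6.2]{bt}. It first
limits how much a policy can deteriorate in one step, and then derives a
recursion for the loss. Weighted norms and concentrability entered the subject
with Munos \cite{munos} and were developed in \cite{antos,lgm}, using the
resolvent calculus that \cite{cai} inherits.

The closest treatment to ours is that of Scherrer et al.\ \cite{ampi}, for the
more general modified policy iteration. They combine three coupled recursions
and abbreviate by $\Gamma^m$ any mixture of products of $m$ discounted kernels.
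Our inequality (\ref{eq:unrolled}) has the same shape as their Lemma 2, and we
do not claim the single-task estimate as new. The difference is that $S$ is an
actual operator, which we apply before any expansion, and that a single
inequality suffices. The operator itself is classical: B\"auerle and Rieder
\cite{br} use it to control the tails of infinite-horizon problems.

To pass between tasks we use the identity behind the simulation lemma of Kearns
and Singh \cite{ks}. Bozkurt et al.\ \cite{bozkurt} give such bounds in weighted
supremum norms, in terms of differences of Bellman operators. Lazaric and
Restelli \cite{lr} study sample transfer for fitted Q-iteration. We know of no
later proof of the theorem of \cite{cai}. One could shorten the original by
adding the simulation lemma to Theorem 8 of \cite{lgm}, but this would leave the
whole propagation argument inside the citation. Here that argument is given in
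full.

\section{Preliminaries}

We keep the notation of \cite{cai}. The training task
$\M=\langle\mathcal X,\mathcal A,R,P,\gamma\rangle$ and the target task
$\M_t=\langle\mathcal X,\mathcal A,R_t,P_t,\gamma\rangle$ share a compact
Euclidean state space, a finite action space and a discount factor
$\gamma\in(0,1)$. Rewards are bounded in absolute value by $R_{\max}$, and
$V_{\max}=R_{\max}/(1-\gamma)$. Functions on $\mathcal X$ are bounded and
measurable, inequalities between them are pointwise, and
$\|f\|_\rho^2=\int f^2\,d\rho$.

A policy is a measurable map $\pi:\mathcal X\to\mathcal A$. Its Bellman operator
in $\M$ is $\T^\pi V=R^\pi+\gamma P^\pi V$, with fixed point $V^\pi$. A policy
$\pi'$ is greedy for $V$ if $\T^{\pi'}V\ge\T^\pi V$ for all $\pi$. A subscript
$t$ marks the corresponding objects of $\M_t$, and $\pi_t^*$ is an optimal
policy of $\M_t$. The two tasks are compared through
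\[
\D_t^\pi V=\T_t^\pi V-\T^\pi V .
\]

Let $\mathcal F$ be the span of features $\varphi_1,\dots,\varphi_d$ bounded by
$L$. Let $\tilde{\mathcal F}$ consist of its members truncated to
$[-V_{\max},V_{\max}]$, and let $\mathcal G$ be the set of policies that are
greedy for some member of $\tilde{\mathcal F}$. LSPI on $\M$ starts from any
$\tilde V_{-1}\in\tilde{\mathcal F}$. At iteration $k=0,\dots,K-1$ it takes
$\pi_k$ greedy for $\tilde V_{k-1}$, draws a fresh stationary path of length $N$
under $\pi_k$, and lets $\tilde V_k$ be the truncated pathwise least-squares
temporal-difference (LSTD) estimate of $V^{\pi_k}$. The output $\pi_K$ is greedy
for $\tilde V_{K-1}$. The sampling conditions are those of \cite{lgm}, which
\cite{cai} adopts.

\begin{assumption}\label{as:sampling}
There are a distribution $\mu$ and a constant $C<\infty$ such that each
$\pi\in\mathcal G$ has a stationary distribution $\rho^\pi$ in $\M$ with
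$\mu\le C\rho^\pi$. The Gram matrix of the features under $\mu$ is positive
definite. The stationary chains of the policies in $\mathcal G$ are
exponentially $\beta$-mixing, with common parameters.
\end{assumption}

We import one result, on which the original proof also relies. It concerns one
fixed policy in one MDP.

\begin{fact}[LSTD Error, Theorem 5 of \cite{lgm}]\label{fact}
Let Assumption \ref{as:sampling} hold, let $K\ge1$ and $\delta\in(0,1)$, and let
$N$ meet the sample-size condition of \cite[Lemma 4]{lgm}, uniformly over
$\mathcal G$, for failure probability $\delta/K$. For each fixed
$\pi\in\mathcal G$, with probability at least $1-\delta/K$, the truncated
pathwise LSTD estimate $\tilde V$ satisfies
$\|\tilde V-V^\pi\|_{\rho^\pi}\le\mathcal E$, where
\begin{align*}
\mathcal E={}&\frac{2}{\sqrt{1-\gamma^2}}
   \Big(2\sqrt2\,E_0(\mathcal F)+E_2\Big)\\
&+\frac{2\gamma V_{\max}L}{1-\gamma}\sqrt{\frac d{\nu_\mu}}
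   \bigg(\sqrt{\frac{8\log(8dK/\delta)}{N}}+\frac1N\bigg)+E_1 .
\end{align*}
\end{fact}

Here $E_0(\mathcal F)=\sup_{\pi\in\mathcal G}\inf_{f\in\mathcal F}
\|f-V^\pi\|_{\rho^\pi}$ is the approximation error. The numbers $E_1,E_2$ are
the two deviation terms of the cited theorem, and $\nu_\mu>0$ is its lower bound
on the eigenvalues of the empirical Gram matrix. All three are deterministic,
and are taken in the policy-independent form in which they appear in
\cite[Theorem 8]{lgm} and in \cite{cai}. As $N$ grows, $E_1$ and $E_2$ are
$O(N^{-1/2})$ up to logarithmic factors, and $\nu_\mu$ tends to a positive
limit. The proof of Theorem \ref{thm:main} never uses the formula for
$\mathcal E$.

\section{Theoretical Results}

The proof is built on the following operator.

\begin{definition}[Envelope Operator]
For a function $f$ on $\mathcal X$, let
\[
(Sf)(x)=\gamma\max_{a\in\mathcal A}\int_{\mathcal X}P(dy|x,a)\,f(y).
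\]
\end{definition}

As a maximum of positive linear maps, $S$ is monotone, positively homogeneous
and subadditive, also over uniformly convergent series. It satisfies
$\|Sf\|_\infty\le\gamma\|f\|_\infty$. Moreover $\gamma P^\pi f\le Sf$ for every
$\pi$, with equality for the policy that picks the first maximizing action in
each state.

The loss is measured under a distribution $\sigma$, which is tied to $\mu$ by
concentrability.

\begin{assumption}\label{as:conc}
There are numbers $c(m)$, $m\ge0$, such that for all policies
$\pi,\pi^{(1)},\dots,\pi^{(m)}$,
\[
\sigma P^{\pi^{(1)}}\cdots P^{\pi^{(m)}}\le c(m)\,\mu
\qquad\text{and}\qquad
\sigma(P_t^\pi)^m\le c(m)\,\mu ,
\]
and the following two averages are finite:
\[
C'_{\sigma,\mu}=(1-\gamma)\sum_{m\ge0}\gamma^mc(m),\qquad
C''_{\sigma,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m).
\]
\end{assumption}

This is the assumption as the proof in \cite{cai} uses it, in the bounds on
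$\sigma A_k$ and $\sigma B^\pi$ there. The display in Assumption 1 of that paper
interchanges $\sigma$ and $\mu$ and carries no task subscript on the kernels.
Section \ref{sec:examples} shows that the explicit bound of \cite{cai} would be
false if the display were read literally in either respect.

\begin{theorem}[Multi-Task Error Bound]\label{thm:main}
Let Assumptions \ref{as:sampling} and \ref{as:conc} hold, and run $K$ iterations
of LSPI on $\M$ with $N$ as in Fact \ref{fact}. Suppose that
$\|\D_t^\pi V^\pi\|_\mu\le\epsilon$ for all $\pi$. Then, with probability at
least $1-\delta$,
\begin{equation}\label{eq:main}
\|V_t^{\pi_t^*}-V_t^{\pi_K}\|_\sigma\le
\frac{2\gamma\sqrt{CC''_{\sigma,\mu}}}{(1-\gamma)^2}\,\mathcal E
+\frac{2\gamma^KR_{\max}}{1-\gamma}
+\frac{2\epsilon\sqrt{C'_{\sigma,\mu}}}{1-\gamma}.
\end{equation}
\end{theorem}

The Appendix contains the proof. The further hypothesis
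$\|\D_t^{\pi_k}\tilde V_{k-1}\|_\mu\le\epsilon$ of \cite{cai} is not needed.
That paper states its theorem in two forms, an explicit one in its appendix and
an abridged one in its main text, and both follow at once.

\begin{cor}[Theorem 1 of \cite{cai}]
Under the same hypotheses, with probability at least $1-\delta$, the loss
$\|V_t^{\pi_t^*}-V_t^{\pi_K}\|_\sigma$ is at most
\begin{equation}\label{eq:original}
\frac{2}{(1-\gamma)^2}\Big\{(1+\gamma)\sqrt{CC''_{\sigma,\mu}}\;\mathcal E
+\gamma^{\frac{K-1}2}R_{\max}+3\epsilon\sqrt{2C'_{\sigma,\mu}}\Big\}.
\end{equation}
It is also at most
$c_1/\sqrt N+c_2\epsilon\sqrt{C'_{\sigma,\mu}}+c_3\sqrt{C''_{\sigma,\mu}}+c_4$,
with constants independent of $N$ and $\epsilon$.
\end{cor}

Indeed, each term of (\ref{eq:main}) is at most the matching term of
(\ref{eq:original}). For the abridged form, take $c_2=2/(1-\gamma)$ and
$c_4=2\gamma^KV_{\max}$. The middle summand of $\mathcal E$ gives $c_1$, since
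$1/N\le1/\sqrt N$, and the other two give $c_3$. Here we use that $E_1$, $E_2$
and $1/\nu_\mu$ are bounded over the admissible $N$.

\begin{remark}
Steps (a)--(c) of the proof are deterministic and use only that $\pi_{k+1}$ is
greedy for $\tilde V_k$. They therefore apply to any method of policy
evaluation.
\end{remark}

\section{Synthetic Examples}\label{sec:examples}

Two small examples test the statement; the proof does not depend on them. In
both, $\mathcal A=\{1,2\}$, $R\equiv0$, $\tilde V_{-1}=0$, there is one constant
feature, and ties are broken in favor of action $1$. Then all $V^\pi$ and
$\tilde V_k$ vanish, and LSPI always selects action $1$. Since
$E_0(\mathcal F)=0$, the first two terms of (\ref{eq:main}) and of
(\ref{eq:original}) tend to zero when we let $N\to\infty$ and then $K\to\infty$.

\subsection{The coefficient of $\epsilon$}

Take a single state, with target reward $-\epsilon$ for action $1$ and
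$\epsilon$ for action $2$. Then $C'_{\sigma,\mu}=1$ and the loss is exactly
$2\epsilon/(1-\gamma)$. Hence the coefficient $2/(1-\gamma)$ in (\ref{eq:main})
cannot be lowered for any $\gamma$.

\subsection{The concentrability assumption}

Take $\mathcal X=\{0,1\}$, let $P$ always move to state $0$, and let $\mu$ be
the point mass at $0$. Let $R_t$ equal $1$ for action $2$ in state $1$, and $0$
otherwise. Both similarity hypotheses of \cite{cai} hold with $\epsilon=0$,
whatever $P_t$ is.

If $P_t=P$ and $\sigma$ is uniform, then Assumption \ref{as:conc} with $\sigma$
and $\mu$ interchanged holds with $c\equiv2$, yet the loss is $1/\sqrt2$. If
instead $\sigma=\mu$ and $P_t$ moves to a uniformly random state, then the
condition on $P$ alone holds with $c\equiv1$, yet the loss is at least
$\gamma/2$. In both cases $\mu=\rho^\pi$ and $\mu\le2\rho_t^\pi$, and
(\ref{eq:original}) fails for suitably large $K$ and $N$.

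\section{Conclusions}

Dominating all kernels of the training task by one operator reduces the
multi-task bound for LSPI to an elementary argument. It also explains the two
concentrability coefficients. The factor $\gamma/(1-\gamma)^2=\sum_m m\gamma^m$
of approximate policy iteration produces $C''_{\sigma,\mu}$, and the factor
$1/(1-\gamma)=\sum_m\gamma^m$ of the simulation lemma produces
$C'_{\sigma,\mu}$.

\section*{Appendix}

\paragraph*{Theorem 1}
Under Assumptions \ref{as:sampling} and \ref{as:conc}, with $N$ as in Fact
\ref{fact} and $\|\D_t^\pi V^\pi\|_\mu\le\epsilon$ for all $\pi$, the output
$\pi_K$ of LSPI satisfies (\ref{eq:main}) with probability at least $1-\delta$.

\begin{proof}
Write $h_k=|\tilde V_k-V^{\pi_k}|$ and $\eta=\max_{0\le k<K}\|h_k\|_\mu$.

\begin{itemize}
\item[(a)] \emph{Policy iteration.} Let $\pi$ be any policy and $0\le k<K$.
Greediness gives $\T^\pi\tilde V_k\le\T^{\pi_{k+1}}\tilde V_k$, so
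\begin{align}
V^\pi-V^{\pi_{k+1}}
&\le(\T^\pi V^\pi-\T^\pi\tilde V_k)
   +(\T^{\pi_{k+1}}\tilde V_k-\T^{\pi_{k+1}}V^{\pi_{k+1}})\notag\\
&\le S(V^\pi-\tilde V_k)+S(\tilde V_k-V^{\pi_{k+1}})\notag\\
&\le S(V^\pi-V^{\pi_k})+u_k,\label{eq:step}
\end{align}
where $u_k=2Sh_k+S(V^{\pi_k}-V^{\pi_{k+1}})$. We use (\ref{eq:step}) twice.

First, for $\pi=\pi_k$ it reads $V^{\pi_k}-V^{\pi_{k+1}}\le u_k$. Hence
$u_k\le2Sh_k+Su_k$. Iterating, and noting that $\|S^nu_k\|_\infty\to0$, we get
$u_k\le2\sum_{m\ge1}S^mh_k$.

Second, we keep $\pi$ fixed and iterate (\ref{eq:step}) over $k$:
\begin{align}
V^\pi-V^{\pi_K}
&\le S^K(V^\pi-V^{\pi_0})+\sum_{j=1}^KS^{j-1}u_{K-j}\notag\\
&\le2\gamma^KV_{\max}+2\sum_{j=1}^K\sum_{m\ge j}S^mh_{K-j}\;=:\;U.
\label{eq:unrolled}
\end{align}

\item[(b)] \emph{Change of task.} Let $\Delta^\pi=V_t^\pi-V^\pi$. Subtracting
the two Bellman equations gives
$\Delta^\pi=\D_t^\pi V^\pi+\gamma P_t^\pi\Delta^\pi$, so
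$\Delta^\pi=\sum_{m\ge0}(\gamma P_t^\pi)^m\D_t^\pi V^\pi$. By the optimality of
$\pi_t^*$ and by (\ref{eq:unrolled}) with $\pi=\pi_t^*$,
\begin{equation}\label{eq:sandwich}
0\le V_t^{\pi_t^*}-V_t^{\pi_K}\le U+\Delta^{\pi_t^*}-\Delta^{\pi_K}.
\end{equation}

\item[(c)] \emph{Norms.} Each application of $S$ is attained by a policy. By
Assumption \ref{as:conc}, both $S^mf$ and $(\gamma P_t^\pi)^mf$ therefore have
the form $\gamma^mQf$, for a Markov kernel $Q$ (which may depend on $f$) with
$\sigma Q\le c(m)\mu$. Since $(Qf)^2\le Q(f^2)$, both have $\sigma$-norm at most
$\gamma^m\sqrt{c(m)}\,\|f\|_\mu$.

Now apply the triangle inequality to the right side of (\ref{eq:sandwich}). Each
exponent $m$ occurs at most $m$ times in the double sum of (\ref{eq:unrolled}),
so
\begin{align*}
&\|V_t^{\pi_t^*}-V_t^{\pi_K}\|_\sigma\\
&\quad\le2\gamma^KV_{\max}+2\eta\sum_{m\ge1}m\gamma^m\sqrt{c(m)}
   +2\epsilon\sum_{m\ge0}\gamma^m\sqrt{c(m)}\\
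&\quad\le2\gamma^KV_{\max}
   +\frac{2\gamma\eta\sqrt{C''_{\sigma,\mu}}}{(1-\gamma)^2}
   +\frac{2\epsilon\sqrt{C'_{\sigma,\mu}}}{1-\gamma}.
\end{align*}
The last line is the Cauchy--Schwarz inequality, with
$\sum_{m\ge1}m\gamma^{m-1}=(1-\gamma)^{-2}$ and
$\sum_{m\ge0}\gamma^m=(1-\gamma)^{-1}$.

\item[(d)] \emph{Sampling.} Conditionally on the earlier paths, $\pi_k$ is a
fixed member of $\mathcal G$. By Fact \ref{fact} and a union bound, with
probability at least $1-\delta$ we have $\|h_k\|_{\rho^{\pi_k}}\le\mathcal E$
for all $0\le k<K$. On this event, $\mu\le C\rho^{\pi_k}$ gives
$\eta\le\sqrt C\,\mathcal E$.
\end{itemize}
Substituting (d) into (c) yields (\ref{eq:main}).
\end{proof}

\end{document}
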